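\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Eikonal depth on random graphs: KPZ and Tracy--Widom fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The eikonal depth of a data set is computed by solving an upwind equation on a neighborhood graph. This paper finds the sampling distribution of that depth for $n$ uniform points in a convex polygon. There is a phase transition at the bandwidth $h=n^{-2/5}$. Above it the fluctuations are Gaussian, at it they converge to the Kardar--Parisi--Zhang equation, and in an explicit window below it they follow the Tracy--Widom GOE law. The underlying growth model is undirected and rotation invariant, and has no known exact solution or invariant measure. We couple it to the KPZ equation with a polynomially small error by comparing its derivative with respect to the sample to that of a directed polymer.
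\end{abstract}

\section{Introduction}

On the real line, the sampling error of the quantile depth is described by Donsker's theorem. The halfspace depth behaves similarly: its error has size $n^{-1/2}$, and is Gaussian when the minimizing halfspace is unique \cite{Ma}. Limit laws of this kind tell us how far an empirical ordering can be trusted.

Molina-Fructuoso and Murray \cite{MM} introduced the \emph{eikonal depth} of a density $\rho$,
\[
D_{eik}(x)=\inf_\gamma\int_\gamma\phi(\rho)\,ds,
\]
where $\gamma$ runs over paths from $x$ to the boundary of the support. On data they compute it by fast marching on a geometric graph, and they argue formally that this is consistent. Calder and Ettehad \cite{CE} proved consistency with error bounds. As far as we know, no limit law for this scheme has been established at any bandwidth.

The aim of this work is to find the limit law in the first example of \cite{MM}, the uniform distribution on a square, and more generally on a convex polygon. The answer is unlike the classical one. The level sets of the depth roughen as they move inward, and they do so according to the equation of Kardar, Parisi and Zhang \cite{KPZ}.

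Section \ref{sec:model} states the results, Section \ref{sec:oned} explains where they come from, and Section \ref{sec:lit} reviews earlier work. Section \ref{sec:two} puts the scheme and a directed polymer in a common form. Section \ref{sec:lin} studies their linearizations, and Section \ref{sec:slab} compares the two models in a slab. Section \ref{sec:global} proves the theorems. Three estimates of a standard type are proved in the appendix.

\subsection{The model and main results}\label{sec:model}

Let $\Omega\subset\R^2$ be a convex polygon of area one, and let $X_1,\dots,X_n$ be independent and uniform in $\Omega$. Up to the factor $\phi(1)$, the eikonal depth is $D(x)=\operatorname{dist}(x,\partial\Omega)$. Fix $p\ge2$ and a smooth radial kernel $w\ge0$, supported in the unit disc, with $w(0)>0$. We write
\[
m_j=\int w(z)(z_1)_+^j\,dz,\qquad \lambda=\frac{p}{m_{p+1}},
\]
and normalize $w$ so that $m_p=1$.

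\begin{definition}
The \emph{graph eikonal depth} with bandwidth $h$ is the function $u_n$ which vanishes on $\{D\le h\}$ and satisfies, at every other $x\in\Omega$,
\begin{equation}\label{eq:scheme}
\frac1{nh^{2+p}}\sum_j w\Big(\frac{x-X_j}h\Big)\big(u_n(x)-u_n(X_j)\big)_+^p=1 .
\end{equation}
\end{definition}

At the sample points this is the scheme of \cite{MM} when $p=2$, and the $p$-eikonal equation of \cite{DEL,CE} in general. It has a unique solution when the graph is connected \cite[Theorem 2.12]{CE}, and \eqref{eq:scheme} then determines the depth of any other point. We assume throughout that, for some $c_0>0$,
\begin{equation}\label{eq:h}
h=h_n\le n^{-c_0},\qquad n^2h^5\log n\to\infty .
\end{equation}
In this range $u_n$ is well defined outside an event of superpolynomially small probability.

Let $\cZ$ solve the stochastic heat equation
\[
\partial_\tau\cZ=\tfrac12\partial_\upsilon^2\cZ+\cZ\dot W,\qquad \cZ(0,\cdot)=1,
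\]
where $\dot W$ is space-time white noise. Then $\log\cZ$ is, by definition, the solution of the KPZ equation with flat initial data. Set
\[
\tau_n(x)=\frac{\lambda^5D(x)}{p^4n^2h^5}.
\]

\begin{theorem}\label{thm:law}
Let $x\in\Omega$ have a unique nearest boundary point, and write $\tau_n=\tau_n(x)$. There are deterministic $a_n\to D(x)$ such that $Y_n=\frac\lambda h\,(a_n-u_n(x))$ has the following limits in distribution.
\begin{enumerate}
\item If $hn^{2/5}\to\infty$, then $(\pi/\tau_n)^{1/4}\,Y_n\to N(0,1)$.
\item If $\tau_n\to\tau\in(0,\infty)$, so that $h\asymp n^{-2/5}$, then $Y_n\to\log\cZ(\tau,0)$.
\item If $hn^{2/5}\to0$, then $2\tau_n^{-1/3}(Y_n+\tau_n/24)$ converges to the Tracy--Widom GOE law.
\end{enumerate}
\end{theorem}

Thus the depth fluctuates on the scale $n^{-1/2}h^{-1/4}$ in the first case, and on the scale $(nh)^{-2/3}$ in the third. All three cases follow from one coupling, which also describes the joint law at different points. Fix a side $S$, let $x_\parallel$ be a coordinate along it, and put $\upsilon_n(x)=\lambda^3x_\parallel/(p^2nh^3)$. Let $\Omega_S\subset\Omega$ be a compact set of points whose nearest boundary point is unique and lies on $S$.

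\begin{theorem}\label{thm:coupling}
Let the number of sample points be Poisson with mean $n$. There are $c>0$, deterministic functions $a_n$, and couplings of the sample with $\cZ$, such that $a_n(D(x))\to D(x)$ and
\[
\mathbb P\Big(\Big|\frac\lambda h\big(a_n(D(x))-u_n(x)\big)-\log\cZ\big(\tau_n(x),\upsilon_n(x)\big)\Big|>n^{-c}\tau_n(x)^{1/4}\Big)=O(n^{-k})
\]
for every $k$, uniformly in $x\in\Omega_S$.
\end{theorem}

In particular, when $h\asymp n^{-2/5}$, the centered depth in a strip of width $n^{-1/5}$ converges to the KPZ equation in finite-dimensional distributions.

The centering $a_n$ is not explicit. We do not treat curved boundaries or non-uniform densities. By \eqref{eq:h}, the Tracy--Widom limit is proved only for $n^{-2/5}(\log n)^{-1/5}\ll h\ll n^{-2/5}$.

\subsection{One dimensional case and the formal limit}\label{sec:oned}

Measure lengths in units of $h$, and use coordinates $x=(t,y)$ in which the boundary layer along $S$ is $\{-1\le t\le0\}$. If the sum in \eqref{eq:scheme} is replaced by an integral, the front leaving $S$ depends on $t$ alone. It quickly settles to unit speed.

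\begin{proposition}\label{prop:oned}
There is a nondecreasing $\bar u$, vanishing for $t\le0$, with
\[
\int w(z)\big(\bar u(t)-\bar u(t-z_1)\big)_+^p\,dz=1\quad\text{and}\quad t\le\bar u(t)\le t+1\qquad(t>0).
\]
The difference $\bar u(t)-t$ converges exponentially fast as $t\to\infty$.
\end{proposition}

\begin{proof}
The functions $t_+$ and $t+1$ are a subsolution and a supersolution. Repeatedly solving for $\bar u(t)$, starting from $t_+$, gives an increasing sequence of nondecreasing functions whose limit is $\bar u$.

Subtracting the equation for the function $t$ shows that $\bar u(t)-t$ is an average of its values at the points $t-z_1$, with weights $w(z)\int_0^1((1-s)z_1+s(\bar u(t)-\bar u(t-z_1)))_+^{p-1}ds$. These weights are bounded, vanish for $z_1<0$, and are at least $c\,w(z)(z_1)_+^{p-1}$. Since $w(0)>0$, the associated Markov chain, started anywhere in $(j,j+1]$, enters $(j-1,j]$ with a law that dominates a common measure of mass $c'>0$. The oscillation therefore contracts by $1-c'$ from each unit interval to the next.
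\end{proof}

The sample has $K=nh^2$ points per unit area. Writing the rescaled depth as $t+\chi$ and expanding formally gives
\begin{equation}\label{eq:formal}
\partial_t\chi+\tfrac12(\partial_y\chi)^2=\frac1{2\lambda}\partial_y^2\chi-\frac1{p\sqrt K}\dot W .
\end{equation}
The nonlinearity matters after a time of order $K^2$, and $K^2=1/h$ exactly when $h=n^{-2/5}$.

This expansion is far from a proof. The neglected terms are of order $1/K$ and act for a time $K^2$. A direct argument would have to average every term up to fourth order in $K^{-1/2}$, while the nonlinearity for $p=2$ is only $C^{1,1}$. We instead study how the solution responds to one additional sample point. By a Poincar\'e inequality, this response determines the solution up to a deterministic constant. The response solves a linear equation in which only terms up to second order matter. The second order term is a sideways drift, and it averages to zero by reflection symmetry.

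\subsection{Related literature}\label{sec:lit}

The error bounds of \cite{CE} are the closest earlier results on \eqref{eq:scheme}. They hold in any dimension and for general densities, but are much larger than the fluctuations found here. Continuum limits for the scheme with $p=\infty$ appear in \cite{FFNZ,FFZ}. Shortest paths in random geometric graphs are studied in \cite{DMPP,BCR,DGM}, where the results are laws of large numbers and deviation bounds. Tracy--Widom laws are known for longest chains in the plane \cite{BDJ}, and hence for nondominated sorting, because that model is exactly solvable.

The KPZ equation was proposed as a description of fronts that grow in the normal direction \cite{KPZ}. Rigorous derivations have used a microscopic Cole--Hopf transform or a polymer expansion \cite{BG,AKQ,Co}, a known invariant measure \cite{GJ,GP}, or regularity structures \cite{HQ,HS}. The nearest result to ours is the invariance principle of Adhikari and Chatterjee \cite{AC}. They compare a lattice recursion, with a smooth update rule and additive noise, to a polymer which matches it to high order. Our model has no built-in time direction, its randomness is the graph itself, and it already differs from the polymer at second order. We know of no earlier KPZ limit for a rotation invariant growth model on a point process.

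Estimating a random solution through its derivative with respect to the noise is an idea from stochastic homogenization \cite{GO} and from the spectral gap approach to singular equations \cite{LOTT}. The Lipschitz extension in Section \ref{sec:slab} is a known device for concentration on a good set \cite{Com}. Proposition \ref{prop:polymer} is a quantitative form of the intermediate disorder limit \cite{AKQ,Co}.

We use two known facts about $\cZ$. The first is that $\cZ(1,0)$ has negative moments of all orders \cite{MN,MF}. The second is that
\begin{equation}\label{eq:TW}
2\tau^{-1/3}\big(\log\cZ(\tau,0)+\tau/24\big)\ \to\ \text{Tracy--Widom GOE}\qquad(\tau\to\infty).
\end{equation}
This is the flat case of the convergence of the KPZ equation \cite{QS,Vi,Wu} to the KPZ fixed point \cite{MQR}.

\section{Two growth models}\label{sec:two}

\subsection{Scaling and notation}

We keep the coordinates of Section \ref{sec:oned}, and regard a Poisson sample as the restriction of a Poisson process $\cP$ of intensity $K$ on $\R^2$. Let $\mu$ give mass $1/K$ to each point, and set
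\[
\nu=\mu-dx,\qquad\delta=K^{-1/2},\qquad N=8\operatorname{diam}(\Omega)/h .
\]
By \eqref{eq:h}, $K^{c_0}\le N=o(K^2\log K)$ and $n\le K^6$. Unless stated otherwise, we restrict $\cP$ to a strip of width $K^4$ centered on $\Omega$ and extend it periodically in $y$. This leaves the sample unchanged. A segment is \emph{transverse} if $t$ is constant on it. An event is \emph{invariant} if it is preserved by translations and reflections in $y$.

We use the scales
\[
R=K^{1-1/1000},\quad g=\delta R^{1/2}=K^{-1/2000},\quad \ell_1=K^{1/100},\quad\ell_2=K^{1/10},\quad\Lambda=K^\eta .
\]
We write $A\lesssim B$, or $A=\widetilde O(B)$, if $|A|\le\Lambda^CB$ for large $K$, with $C$ independent of $\eta$. Only finitely many such $C$ occur, and $\eta>0$ is chosen last, small in terms of them and of $c_0$. ``With high probability'' (w.h.p.) means with probability $1-O(K^{-k})$ for every $k$.

For a field $Y$ which is predictable in $t$, and $k\ge2$, the Burkholder--Rosenthal inequality for Poisson integrals \cite{MR} gives
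\begin{equation}\label{eq:BDG}
\Big\|\int Y\,d\nu\Big\|_k\le C_k\delta\Big[\Big(\int\|Y(x)\|_k^2\,dx\Big)^{1/2}+\Big(\int\|Y(x)\|_k^k\,dx\Big)^{1/k}\Big].
\end{equation}
Here $\|\cdot\|_k$ is the $L^k(\mathbb P)$ norm. Let $\mathsf D_xX=X(\cP\cup\{x\})-X(\cP)$. The Clark--Ocone formula \cite{LP} writes $X-\E X$ as the $\nu$-integral of the predictable projection of $K\mathsf D_xX$. This gives the \emph{Poincar\'e inequality}: $\|X-\E X\|_k$ is at most the right side of \eqref{eq:BDG} with $Y(x)=K\mathsf D_xX$. In the periodic setting these integrals run over one period. All our kernels decay in $y$ on scales far below $K^4$, so periodizing them changes their norms by bounded factors.

Put
\[
m=m_{p-1},\qquad q(z)=w(z)(z_1)_+^{p-1}/m,\qquad Lf=f-q*f,\qquad G=\sum_{k\ge1}q^{*k}.
\]
Integrating the angular derivative of $(z_1)_+^jz_2$ against $w$ gives
\begin{equation}\label{eq:rot}
j\int_{z_1>0} w(z)z_1^{j-1}z_2^2\,dz=m_{j+1}\qquad(j\ge1).
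\end{equation}
Hence $\int qz_1=1/m$ and $\int qz_2^2=1/(\lambda m)$. Let $P$ be the fundamental solution of $\partial_t-\frac1{2\lambda}\partial_y^2$. Write $\|x\|=1+|t|^{1/2}+|y|$, and $|\alpha|=2i+j$ for $\partial^\alpha=\partial_t^i\partial_y^j$.

\begin{proposition}\label{prop:green}
The function $G$ is bounded and Lipschitz, vanishes for $t\le0$, and satisfies $G-mP\in L^2(\R^2)$. There is a constant $\ell_0$ such that, for $\|x\|\ge\ell_0$ and $|\alpha|\le6$,
\[
|\partial^\alpha G(x)|\le C\|x\|^{-1-|\alpha|}\Big(\frac{1+|t|}{\|x\|^2}\Big)^5 .
\]
\end{proposition}

The proof is in the appendix. Fix a smooth cutoff $\vartheta$, even in each variable, equal to one on $[-1,1]^2$ and supported in $[-2,2]^2$. Let $\vartheta_\ell(x)=\vartheta(t/\ell^2,y/\ell)$. On bounded functions vanishing for $t\le0$, the inverse of $L$ is $G^\ell_<+G_>^\ell$, where
\[
G^\ell_<f=f+(\vartheta_\ell G)*f,\qquad G_>^\ell f=\big((1-\vartheta_\ell)G\big)*f,\qquad\ell\ge\ell_0 .
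\]

\subsection{The slab problem}

Fix $1\le T\le R^2$. For $\gamma\in[0,1]$ consider the nonnegative measure $\mu_\gamma=1_{t\le T}(dx+\gamma1_{t>0}\nu)$ and the problem
\begin{equation}\label{eq:slab}
\cH\chi(x):=\int\Psi\big(x-x',\chi(x)-\chi(x')\big)\mu_\gamma(dx')-\int\Psi(z,0)\,dz=0\quad(0<t\le T),
\end{equation}
with $\chi=\varphi(y)$ for $t\le0$. Our two models are
\[
\Psi(z,v)=\frac{w(z)(z_1+v)_+^p}{pm},\quad\gamma=1,\qquad\text{and}\qquad\Psi^*(z,v)=\frac{q(z)e^{\lambda v}}\lambda,\quad\gamma^*=\frac\lambda{pm}.
\]
Note that $\gamma^*=m_p^2/(m_{p-1}m_{p+1})\le1$ by Cauchy--Schwarz. The first model is the scheme for $t+\chi$. The second is a linear equation for $e^{-\lambda\chi}$, and we call it the polymer. Until the two are compared, $(\Psi,\gamma)$ denotes either one. With $\kappa=\Psi_{vv}(\cdot,0)$, identity \eqref{eq:rot} shows that both satisfy
\begin{equation}\label{eq:match}
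\Psi_v(\cdot,0)=q,\qquad\int\kappa(z) z_2^2\,dz=\frac1m,\qquad\gamma\int\Psi(z,0)\,dz=\frac1{pm}.
\end{equation}

Let $\xi=\Psi(\cdot,0)*(1_{t>0}\nu)$.

\begin{definition}
A periodic datum $\varphi$ is \emph{admissible} if $|\varphi|\le\Lambda$ and
\[
|\varphi(y)-\varphi(y')|\le\Lambda\delta\min\big(|y-y'|^{1/2},K^{-1/4}|y-y'|\big).
\]
A function $\chi$ on $\{t\le T\}$ is \emph{good} if it is periodic and
\begin{equation}\label{eq:good}
|\chi(x)-\chi(x')|\le\Lambda^3\delta(1+|y-y'|)^{1/2}\qquad\text{for }|t-t'|\le1,\ |y-y'|\le R .
\end{equation}
A configuration is \emph{regular} if the following hold in the slab, for every axis-parallel rectangle $Q$ with sides at most $3$ and for both models:
\begin{gather}
|\nu(Q)|\le\delta(|Q|^{1/2}+\delta)\log^2K,\label{eq:R1}\\
|\nabla G_<^{\ell_2}\xi|\le\Lambda\delta,\qquad|\partial_tG_>^{\ell_2}\xi|\le\Lambda\delta/\ell_2 .\label{eq:R2}
\end{gather}
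\end{definition}

Subdividing $Q$ dyadically down to side $\delta$, we see from \eqref{eq:R1} that
\begin{equation}\label{eq:disc}
\Big|\int_Q\zeta_1(t)\zeta_2(x)\,d\nu\Big|\le C\delta\log^3K\,\|\zeta_1\|_\infty\|\zeta_2\|_{W^{1,\infty}(Q)}
\end{equation}
when $\zeta_1=1$. Indeed, level $j$ has $4^j$ pieces, each with oscillation $C2^{-j}$ and $\nu$-mass at most $C\delta2^{-j}\log^2K$. By superposition, \eqref{eq:disc} holds for every monotone $\zeta_1$. It therefore applies to $q$, $\nabla q$, $\kappa$ and $\nabla_z\Psi(\cdot,0)$, multiplied by any Lipschitz function.

Regularity is invariant and holds w.h.p. For \eqref{eq:R1}, use Bernstein's inequality and a polynomial net of rectangles. In \eqref{eq:R2}, the term $\nabla\xi$ is covered by \eqref{eq:disc}. The remaining kernels are Lipschitz, with $L^2\cap L^\infty$ norms at most $C$ and $C\ell_2^{-3/2}$ respectively, so \eqref{eq:BDG} and a net suffice.

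For functions which are Lipschitz on each side of $\{t=0\}$, we write $|f|_1=|f|+|\nabla f|$. We let $[f](x)$ be the oscillation of $f$ plus the essential supremum of $|\nabla f|$, both over $B(x,1)\cap\{t\le T\}$. For a regular configuration we have three elementary facts.

\emph{Comparison.} If bounded functions satisfy $\cH\chi\le\cH\chi'-\e$ on a set, and $\chi\le\chi'$ off it, then $\chi\le\chi'$ everywhere. To see this, evaluate at a point where $\chi-\chi'$ is nearly maximal. The margin $\e$ can be dropped if one function is good, because a good $\chi$ satisfies
\begin{equation}\label{eq:strict}
\tfrac d{d\e}\cH(\chi+\e t)\ge1/(2m)\qquad\text{for small }|\e|.
\end{equation}
For the scheme it can always be dropped, by homogeneity of \eqref{eq:scheme}. In particular a good solution is the only bounded solution.

\emph{Existence.} Given the values $\chi(x')$, equation \eqref{eq:slab} determines $\chi(x)$ uniquely and monotonically. Iteration therefore produces a solution between any ordered subsolution and supersolution.

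\emph{Gradient bound.} A good solution has $[\chi]\lesssim\delta$. Indeed, differentiating \eqref{eq:slab} gives $\nabla\chi=-\int\nabla_z\Psi\,d\mu_\gamma/\int\Psi_v\,d\mu_\gamma$. The denominator is $1+o(1)$. The numerator is $\widetilde O(\delta)$ by \eqref{eq:disc}, since $\nabla_z\Psi$ is Lipschitz in $v$ and $\int\nabla_z\Psi(z,0)dz=0$.

\subsection{The polymer}

Let $Z=1$ for $t\le0$, and
\begin{equation}\label{eq:Z}
Z(x)=\int q(x-x')Z(x')\,\big(dx'+\gamma^*1_{t'>0}\,\nu(dx')\big)\qquad(0<t\le2N).
\end{equation}
Then $H=-\lambda^{-1}\log Z$ solves the polymer equation up to time $2N$. The function
\[
\cZ_K(t,y)=\cZ\big(\lambda^5t/(p^4K^2),\ \lambda^3y/(p^2K)\big)
\]
solves $\partial_t\cZ_K=\frac1{2\lambda}\partial_y^2\cZ_K+\frac{\lambda\delta}p\cZ_K\dot W$ for a rescaled white noise. It is the Cole--Hopf transform of \eqref{eq:formal}.

\begin{proposition}\label{prop:polymer}
\begin{enumerate}
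\item W.h.p., $|H|\le\Lambda^{1/2}$, and $|H(x)-H(x')|\le\Lambda^{1/2}\delta(1+|y-y'|)^{1/2}$ whenever $|t-t'|\le1$.
\item There is a coupling such that $|\log Z(t,y)-\log\cZ_K(t+1,y)|\le\Lambda\delta$ w.h.p., for each point of the rescaled polygon.
\item Up to an $L^1(\mathbb P)$ error $Ce^{-cN^{1/3}}$, the value $Z(t,y)$ depends only on the points with $|y'-y|\le N^{2/3}$.
\end{enumerate}
\end{proposition}

The proof is in the appendix.

\section{Properties of the linearized equation}\label{sec:lin}

In this section the configuration is regular. The deterministic estimates hold for every $\gamma\in[0,1]$.

\subsection{Local structure}

Let $[\chi],[\chi']\lesssim\delta$. For $0<t\le T$, put $\chi_s=s\chi+(1-s)\chi'$ and
\begin{align*}
a(x,x')&=\int_0^1\Psi_v\big(x-x',\chi_s(x)-\chi_s(x')\big)ds,\\
\A f(x)&=\int a(x,x')\big(f(x)-f(x')\big)\mu_\gamma(dx')-Lf(x).
\end{align*}
We set $\A f=0$ for $t\le0$. By construction,
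\begin{equation}\label{eq:diff}
\cH\chi-\cH\chi'=(L+\A)(\chi-\chi').
\end{equation}

\begin{proposition}\label{prop:op}
We have $|\A f|_1\lesssim\delta[f]$. Suppose also that $\chi^\circ$ has Lipschitz constant $\widetilde O(\delta)$, and that $[\chi-\chi^\circ],[\chi'-\chi^\circ]\lesssim\e\delta$ with $K^{-1/20}\le\e\le1$. Then the operator $\A^\circ$ of the pair $(\chi^\circ,\chi^\circ)$ satisfies $|(\A-\A^\circ)f|_1\lesssim\e\delta[f]$.
\end{proposition}

\begin{proof}
Let $\Theta(s)=s^{p-2}1_{s>0}$. For $|v|,|v'|\le1$, the gradient of $\Psi_v$ in all its variables satisfies
\[
|\nabla\Psi_v(z,v)-\nabla\Psi_v(z,v')|\le C|v-v'|+C|\Theta(z_1+v)-\Theta(z_1+v')| .
\]
Let $B\lesssim\e\delta$ and $v^\circ=\chi^\circ(x)-\chi^\circ(x')$. For any $s$, the set $\{x'\in B(x,1):|t'+\chi^\circ(x')-s|\le B\}$ is covered by $C/\e$ rectangles with sides $\widetilde O(\e\delta)$ and $\e$. By \eqref{eq:R1} its $\mu_\gamma$-mass is $\widetilde O(\e\delta)$. As $\Theta$ is a superposition of step functions,
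\begin{equation}\label{eq:kink}
\int\sup_{|v-v^\circ|\le B}\big|\nabla\Psi_v(x-x',v)-\nabla\Psi_v(x-x',v^\circ)\big|\,\mu_\gamma(dx')\lesssim\e\delta .
\end{equation}
Hence $\int(|a-a^\circ|+|\nabla_x(a-a^\circ)|)\,d\mu_\gamma\lesssim\e\delta$, which gives the second claim.

For the first claim take $\chi^\circ=0$ and $\e=1$. Then $\A^\circ f(x)=\gamma\int_{t'>0} q(x-x')(f(x)-f(x'))\nu(dx')$, and $|\A^\circ f|_1\lesssim\delta[f]$ by \eqref{eq:disc}.
\end{proof}

From now on $\chi^\circ=-\gamma G_<^{\ell_2}\xi$. This is a local function of the sample, and its Lipschitz constant is at most $\Lambda\delta$.

\begin{proposition}\label{prop:local}
A good solution with an admissible datum satisfies
\begin{equation}\label{eq:local}
[\chi-\chi^\circ]\lesssim K^{-1/20}\delta .
\end{equation}
In particular $[\chi]\le C\Lambda\delta$.
\end{proposition}

\begin{proof}
We suppress $\ell=\ell_2$. By \eqref{eq:diff} for the pair $(\chi,0)$,
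\[
L(\chi-\varphi)=-\gamma\xi+e,\qquad e=-1_{t>0}(\A\chi+L\varphi),\qquad|e|_1\lesssim K^{-1/4}\delta .
\]
Therefore $\chi=\varphi+\chi^\circ+G_<e+F$, where $F=G_>L(\chi-\varphi)$. We have $[\varphi]+[G_<e]\lesssim\ell^2K^{-1/4}\delta=K^{-1/20}\delta$.

The kernel of $\partial_tG_>$ has $L^1$ norm at most $C\log K$ on $\{t\le T\}$. Together with \eqref{eq:R2}, this gives $|\partial_tF|\lesssim\delta/\ell$.

Finally, $\partial_yF=\partial_yLG_>(\chi-\varphi)$. Since $LG_>=\mathrm{Id}-LG_<$, the kernel of $\partial_yLG_>$ is supported in $\{\|z\|\le C\ell\}$. Since $L$ annihilates $1$ and $y$, Proposition \ref{prop:green} bounds this kernel by $C\ell^{-4}$. Its transverse integrals vanish, so \eqref{eq:good} gives $|\partial_yF|\lesssim\ell^{-1}\delta\ell^{1/2}=K^{-1/20}\delta$.
\end{proof}

\subsection{The effective drift}

On functions which are smooth at scale $\ell$, the perturbation $\A$ will act like $b_\ell\,\partial_y$, where
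\[
b_\ell=\A y-\A G_<^\ell\A y
\]
and $y$ is the coordinate function. Below, $I=\{t\}\times[y_1,y_2]$ is a transverse segment in the slab with $|I|\le R$, and $\bar\chi=(\chi+\chi')/2$.

\begin{proposition}\label{prop:drift}
Let $\chi,\chi'$ be good, with $[\chi],[\chi']\lesssim\delta$.
\begin{enumerate}
\item For $\ell=\ell_0$,
\begin{equation}\label{eq:drift}
\Big|\int_Ib_\ell\,dy\Big|\lesssim\delta(1+|I|)^{1/2}.
\end{equation}
\item There is an invariant event, holding w.h.p., on which the following is true. If $\chi$ and $\chi'$ both satisfy \eqref{eq:local}, then for all $I$
\[
\int_Ib_{\ell_1}dy=\frac{\bar\chi(t,y_2)-\bar\chi(t,y_1)}m+\widetilde O\big(\delta+K^{-1/100}\delta|I|^{1/2}\big).
\]
In particular \eqref{eq:drift} then holds for $\ell=\ell_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $z=x-x'$ and $\bar v=\bar\chi(x)-\bar\chi(x')$. Since $Ly=0$, we have $b_\ell=b'+b''$, where
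\begin{align*}
b'&=-(z_2\kappa)*\bar\chi+\gamma(z_2q)*(1_{t>0}\nu),\\
b''&=\int(a-q-\kappa\bar v)z_2\,d\mu_\gamma+\gamma\int_{t'>0}\kappa\bar vz_2\,d\nu-\A G_<^\ell\A y .
\end{align*}
The kernels $-z_2\kappa$ and $z_2q$ are odd in $z_2$, so they are $z_2$-derivatives of compactly supported functions. The first of these functions has integral $1/m$ by \eqref{eq:match}, and the second is Lipschitz. Hence
\[
\int_Ib'\,dy=\frac{\bar\chi(t,y_2)-\bar\chi(t,y_1)}m+\widetilde O(\delta).
\]
We estimate the three terms of $b''$ by \eqref{eq:kink} with $v^\circ=0$, by \eqref{eq:disc}, and by Proposition \ref{prop:op}, respectively. This gives $|b''|\lesssim\ell^2\delta^2$. As $\delta|I|^{1/2}\le1$, the first part follows.

Now let $\ell=\ell_1$, and let $b^\circ$ be $b''$ for the pair $(\chi^\circ,\chi^\circ)$. The same three estimates, applied to differences, give
\[
|b''-b^\circ|\lesssim\ell^2K^{-1/20}\delta^2=K^{-3/100}\delta^2 .
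\]
The variable $b^\circ(t,y)$ depends only on points with $|y'-y|\le C\ell_2$. It changes sign under the reflection $y'\mapsto2y-y'$. Its symmetric truncation at level $\Lambda^C\ell^2\delta^2$ therefore has mean zero, and this truncation is inactive for regular configurations. Cut $I$ into pieces of length $C'\ell_2$, and apply Hoeffding's inequality separately to the even and odd pieces. W.h.p.,
\[
\Big|\int_Ib^\circ dy\Big|\lesssim\ell^2\ell_2\,\delta^2(1+|I|)^{1/2}.
\]
For regular configurations $b^\circ$ is Lipschitz in the slab with constant at most one, since this is true of the corresponding $b_\ell$ and $b'$ with constant $o(1)$. A polynomial net gives the last bound for all $I$ at once. This is the required event.
\end{proof}

\subsection{The response to a source}

Define
\[
\langle x\rangle=\min(\|x\|,R),\qquad W_\beta(x)=\langle x\rangle^{-\beta}(1+|y|/R)^{-3}.
\]
Fix $x'$ with $-1\le t'\le T$, and fix $\ell\in\{\ell_0,\ell_1\}$. In the following two norms, which are taken over $\{-1\le t\le T\}$, the weights are centered at $x'$.

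Let $\|F\|_+$ be the least $A$ such that
\[
|F|\le AW_1,\quad|\partial_yF|\le AW_2,\quad|\partial_tF|+|\nabla\partial_yF|\le A\ell^{-1/2}W_{5/2},\quad\operatorname*{osc}_I\partial_yF\le A|I|^{1/2}W_{5/2}(x).
\]
For $\sigma$ supported in the slab, let $\|\sigma\|_-$ be the least $A$ such that
\[
\Big|\int_I\sigma\,dy\Big|\le A\min(\ell+|I|,\langle x\rangle)^{1/2}\,W_{5/2}(x).
\]
In both, $I$ ranges over transverse segments containing $x$ with $|I|\le\langle x\rangle/2$. Note that $\|\sigma\|_-\le C\sup|\sigma|/W_3$. The following Schauder and Young estimates are proved in the appendix.\begin{proposition}\label{prop:schauder}
We have $\|G_>^\ell\sigma\|_+\le C\log K\,\|\sigma\|_-$. If $|\int_Ib\,dy|\le A_0+A_1|I|^{1/2}$ for all $|I|\le R$, then
\[
\|b\,\partial_yF\|_-\le CR^{1/2}\log K\,\big(A_0\ell^{-1/2}+A_1\big)\|F\|_+ .
\]
\end{proposition}

A \emph{source at $x'$} is a function $s$ on the slab, vanishing outside $B(x',1)$, with $|s|_1\le C$. Its \emph{response} is the bounded solution of
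\[
(L+\A)f=s\quad(0<t\le T),\qquad f=0\quad(t\le0).
\]
Bounded solutions are unique, because $a\ge0$ and $(L+\A)t\ge1/(2m)$.

For the endpoints $x_1,x_2$ of a transverse segment of length $r\le R$ in the slab, put
\[
M(x')=\sum_{i=1,2}\min\big(1+r,\langle x_i-x'\rangle\big)\,W_2(x_i-x').
\]
The set $\{\|x\|\le s\}$ has area at most $Cs^3$, and direct integration gives
\begin{equation}\label{eq:M}
M\le C,\qquad\int_{0<t'\le T}M^2\le C(1+r),\qquad\int_{-1\le t'\le0}M(x')|y'-y_1|^{1/2}dx'\le C(1+r)^{1/2}\log K .
\end{equation}

\begin{proposition}\label{prop:response}
\begin{enumerate}
\item If \eqref{eq:drift} holds for $\ell_0$, the response exists, and
\[
|f(x)|\le CW_1(x-x'),\qquad|f(x_1)-f(x_2)|\le CM(x').
\]
\item Let $\A,\A^*$ be operators of the two models whose drifts $b,b^*$ at scale $\ell_1$ satisfy \eqref{eq:drift} and, for some $\varsigma\le1$,
\[
\Big|\int_I(b-b^*)\,dy\Big|\lesssim\delta+\varsigma\delta|I|^{1/2}.
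\]
Let $s,s^*$ be sources at $x'$ with $s-s^*=s_0+\widetilde O(\delta)$ on the slab, where $s_0$ is supported in $B(x',1)\cap\{t\ge0\}$, $|s_0|\le C$ and $\int s_0=0$. Put $\varsigma'=K^{-1/200}+g\varsigma$. Then the difference $\Delta=f-f^*$ of the responses satisfies
\begin{align*}
|\Delta(x)|&\lesssim\varsigma'W_1(x-x')+\|s_0\|_\infty W_2(x-x'),\\
|\Delta(x_1)-\Delta(x_2)|&\lesssim\varsigma'M(x')+\|s_0\|_\infty\textstyle\sum_iW_2(x_i-x').
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
Center the weights at $x'$, and let $\ell$ be $\ell_0$ or $\ell_1$. We first eliminate the scales below $\ell$. Put $\B=\A G_<$. The kernel of $G_<$ has mass at most $C\ell^2$, and $W_2$ varies by a factor at most $C\ell^2$ over its range. Thus $\B$ has norm $\widetilde O(\delta\ell^4)=o(1)$ with respect to $\sup|\sigma|_1/W_2$. Given $F$ with $\|F\|_+<\infty$, set
\[
\sigma=(\mathrm{Id}+\B)^{-1}(s-\A F).
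\]
If $F=G_>\sigma$, then $f=G_<\sigma+F$ is the response, since $Lf=\sigma=s-\A f$.

We claim that
\begin{equation}\label{eq:sigma}
\sigma=s-b_\ell\,\partial_yF+\widetilde O\big(g\ell^{-1/2}(1+\|F\|_+)W_3\big).
\end{equation}
As $|\A F|_1\lesssim\delta\|F\|_+W_2$, the Neumann series gives
\[
\sigma=s-\B s+\B^2s-\A F+\B\A F+\widetilde O\big(\delta^3\ell^{12}(1+\|F\|_+)W_2\big).
\]
The remainder is acceptable because $\delta^2W_2\le W_3$. The terms $\B s$ and $\B^2s$ are $\widetilde O(\delta\ell^2)$ and vanish outside $\{\|x\|\le C\ell\}$, so they are $\widetilde O(\delta\ell^5W_3)$. To evaluate the other two terms at $x$, replace $F$ by the constant $\partial_yF(x)$ times the coordinate function $y$. This produces $-b_\ell(x)\partial_yF(x)$. By Proposition \ref{prop:op} and the bounds on $\partial_tF$ and $\nabla\partial_yF$, the errors are
\[
\widetilde O\big(\delta\ell^{-1/2}\|F\|_+W_{5/2}\big)\qquad\text{and}\qquad\widetilde O\big(\delta^2\ell^7\|F\|_+W_{5/2}\big).
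\]
Since $\delta W_{5/2}\le gW_3$, this proves \eqref{eq:sigma}.

By \eqref{eq:sigma}, \eqref{eq:drift} and Proposition \ref{prop:schauder}, the linear part of the affine map $F\mapsto G_>\sigma$ has norm $\widetilde O(g)=o(1)$. Also $\|G_>s\|_+\le C$ by Proposition \ref{prop:green}. There is therefore a fixed point with $\|F\|_+\le C$. Since $|\sigma-s|\lesssim\delta\ell^4W_2$, we obtain
\begin{equation}\label{eq:f}
f=F+G_<s+O(K^{-1/3}W_2).
\end{equation}
The bounds on $F$ and $\partial_yF$ imply $|F(x_1)-F(x_2)|\le C\|F\|_+M(x')$. For $\ell=\ell_0$ we have $|G_<s|\le CW_2$, and the first part follows.

For the second part take $\ell=\ell_1$. As $\int s_0=0$, Proposition \ref{prop:green} gives $|G_<s_0|\le C\|s_0\|_\infty W_2$ and $\|G_>s_0\|_+\le C/\ell$. Subtract the two versions of \eqref{eq:sigma}, writing
\[
b\,\partial_yF-b^*\partial_yF^*=b\,\partial_y(F-F^*)+(b-b^*)\partial_yF^* .
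\]
Proposition \ref{prop:schauder} yields
\[
\|F-F^*\|_+\lesssim\ell^{-1/2}+g\|F-F^*\|_++g\varsigma .
\]
So $\|F-F^*\|_+\lesssim\varsigma'$, and subtracting the two versions of \eqref{eq:f} finishes the proof.
\end{proof}

\section{Comparison of the two models in a slab}\label{sec:slab}

We use responses in two ways. First, let $\chi,\chi'$ be good solutions with zero datum for two regular configurations $\cP,\cP'$, and form $\A$ with $\cP$. By \eqref{eq:diff},
\begin{equation}\label{eq:points}
\chi-\chi'=\frac1K\Big(\sum_{x'\in\cP'\setminus\cP}f_{x'}-\sum_{x'\in\cP\setminus\cP'}f_{x'}\Big),
\end{equation}
where $x'$ runs over the slab and $f_{x'}$ is the response to $\gamma\Psi(\cdot-x',\chi'(\cdot)-\chi'(x'))$.

Second, let $\chi^\varphi,\chi^0$ be good solutions for the same regular configuration, with data $\varphi$ and $0$. Apply \eqref{eq:diff}, and move the values on $\{t\le0\}$ to the right side. For any $y_1$ we get, in the slab,
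\begin{equation}\label{eq:data}
\chi^\varphi-\chi^0=\varphi(y_1)+\int_{-1\le t'\le0}\big(\varphi(y')-\varphi(y_1)\big)\,\tilde f_{x'}\,dx',
\end{equation}
where $\tilde f_{x'}$ is the response to $a(\cdot,x')$.

\subsection{Regularity}

The response bounds require good solutions, and they in turn imply that solutions are good. We close this circle by turning on the noise gradually.

\begin{proposition}\label{prop:regular}
For either model, \eqref{eq:slab} has a good solution w.h.p., uniformly over deterministic admissible $\varphi$.
\end{proposition}

\begin{proof}
Replace $\gamma$ by $\theta\gamma$, with $0\le\theta\le1$. Let $\mathcal E_\theta$ be the event that the configuration is regular and that the problems with data $0$ and $\theta\varphi$ have solutions satisfying \eqref{eq:good} with $\Lambda^2$ in place of $\Lambda^3$. The event $\mathcal E_0$ holds w.h.p. It suffices to show that $\mathbb P(\mathcal E_\theta\setminus\mathcal E_{\theta'})=O(K^{-k})$ for every $k$, uniformly for $|\theta-\theta'|\le K^{-5}$.

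On $\mathcal E_\theta$, each of the two solutions $\chi$ solves the equation at $\theta'$ with error $O(K^{-5})$. By \eqref{eq:strict}, the functions $\chi\pm K^{-4}(t+2)$ are barriers for that problem on $\{-1\le t\le T\}$. Hence there are solutions at $\theta'$ within $CK^{-2}$ of those at $\theta$, and they are good. It remains to improve $\Lambda^3$ to $\Lambda^2$.

Let $\mathcal F$ be the invariant set of regular configurations for which the problem at $\theta'$ with zero datum has a good solution $\chi^0$. Fix $x_1,x_2$ as in \eqref{eq:M}, and set $X=\chi^0(x_1)-\chi^0(x_2)$ on $\mathcal F$. By \eqref{eq:points} and the first parts of Propositions \ref{prop:drift} and \ref{prop:response},
\[
|X(\cP)-X(\cP')|\le d(\cP,\cP'):=\frac CK\sum_{x'\in\cP\triangle\cP'}M(x')\qquad\text{for all }\cP,\cP'\in\mathcal F .
\]
Extend $X$ to all configurations by $\widetilde X(\cP)=\inf_{\cP'\in\mathcal F}\{X(\cP')+d(\cP,\cP')\}$. This function is universally measurable and $1$-Lipschitz for $d$. The Poincar\'e inequality and \eqref{eq:M} give
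\[
|\widetilde X-\E\widetilde X|\le\Lambda\delta(1+r)^{1/2}\qquad\text{w.h.p.}
\]
The reflection exchanging $x_1$ and $x_2$ preserves $\mathcal F$ and sends $X$ to $-X$. Thus both $X$ and $-X$ are this close to $\E\widetilde X$, and $|X|\le\Lambda\delta(1+r)^{1/2}$, except on a subset of $\mathcal F$ of probability $O(K^{-k})$.

By \eqref{eq:data} and \eqref{eq:M}, changing the datum to $\theta'\varphi$ changes this increment by at most $C\Lambda\delta(1+r)^{1/2}\log K$. Take a union bound over $x_1,x_2$ in a grid of mesh at most one, and use $[\chi]\le C\Lambda\delta$ from Proposition \ref{prop:local} between grid points. This gives \eqref{eq:good} with $\Lambda^2$.
\end{proof}

\subsection{The two solutions differ by a constant}

\begin{proposition}\label{prop:compare}
There is a deterministic function $A(t)$, independent of $\varphi$, with the following property. Let $\varphi$ be deterministic and admissible, and suppose that $\varphi=0$ or $T=R^2$. Then w.h.p., uniformly in $\varphi$, the solutions $\chi$ and $\chi^*$ of the two models satisfy
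\[
|\chi(x)-\chi^*(x)-A(t)|\lesssim\mathsf e:=\delta+K^{-1/200}\delta T^{1/4}\qquad(0<t\le T).
\]
Moreover, $A$ oscillates by $\widetilde O(\mathsf e)$ on unit intervals.
\end{proposition}

\begin{proof}
Write $\psi^\varphi=\chi-\chi^*$. Consider the statement that w.h.p., for both $\psi=\psi^0$ and $\psi=\psi^\varphi$,
\begin{equation}\label{eq:hyp}
|\psi(x_1)-\psi(x_2)|\lesssim\delta+\varsigma\delta r^{1/2}
\end{equation}
for all transverse pairs at distance $r\le R$. It holds with $\varsigma=1$ by Proposition \ref{prop:regular}. We show that if it holds for some $\varsigma\in[K^{-1/200},1]$, then it holds for $\varsigma'=K^{-1/200}+g\varsigma$.

\emph{Zero datum.} Let $\mathcal F$ be the invariant event that the configuration is regular, that both models have good solutions with zero datum, that $\psi^0$ satisfies \eqref{eq:hyp}, and that the event of Proposition \ref{prop:drift} holds for both models. Suppose that $\cP$ and $\cP'=\cP\cup\{x'\}$ both lie in $\mathcal F$.

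Adding a point changes $\nabla\chi^\circ$ by $O(1/K)$. So, in each model, the solutions for $\cP$ and $\cP'$ satisfy \eqref{eq:local} with the same $\chi^\circ$. The second part of Proposition \ref{prop:drift} then shows that $\int_I(b-b^*)$ is the increment of $(\psi^0(\cP)+\psi^0(\cP'))/(2m)$, up to $\widetilde O(\delta+K^{-1/100}\delta|I|^{1/2})$. Hence the drifts satisfy the hypotheses of the second part of Proposition \ref{prop:response}. So do the sources in \eqref{eq:points}, with
\[
s_0=\Psi(\cdot-x',0)-\gamma^*\Psi^*(\cdot-x',0),
\]
whose integral vanishes by \eqref{eq:match}. For $X=(\psi^0(x_1)-\psi^0(x_2))1_{\mathcal F}$ we conclude that
\[
K|\mathsf D_{x'}X|\lesssim\varsigma'M(x')+\textstyle\sum_iW_2(x_i-x').
\]

If $\cP$ or $\cP'$ is not in $\mathcal F$, we use $|\mathsf D_{x'}X|\le K^C$. These cases make a negligible contribution to the Poincar\'e inequality. Indeed $\mathcal F$ holds w.h.p., and by the Mecke formula on one period of the slab,
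\[
K\int\mathbb P(\cP\cup\{x'\}\notin\mathcal F)\,dx'=\E[\#\cP;\mathcal F^c]=O(K^{-k})\qquad\text{for every }k .
\]
By symmetry $\E X=0$. Using \eqref{eq:M} and $\int_{|t|\le T} W_2^2\le C$, we obtain $|X|\lesssim\delta+\varsigma'\delta r^{1/2}$ w.h.p. A grid and \eqref{eq:good} make this uniform in $x_1,x_2$.

\emph{General datum.} Subtract the formulas \eqref{eq:data} for the two models. The drift hypotheses hold as before, by \eqref{eq:hyp} for $\psi^0$ and $\psi^\varphi$. Both sources equal $q(\cdot-x')+\widetilde O(\delta)$, so now $s_0=0$. By Proposition \ref{prop:response} and \eqref{eq:M}, the increments of $\psi^\varphi-\psi^0$ are $\widetilde O(\varsigma'\delta(1+r)^{1/2})$. This proves \eqref{eq:hyp} for $\varsigma'$.

\emph{Conclusion.} Since $g^{10}=K^{-1/200}$, ten iterations give \eqref{eq:hyp} with $\varsigma\le CK^{-1/200}$. We repeat both steps once more, for values in place of increments. Set $A(t)=\E[\psi^0(t,y)1_{\mathcal F}]$, which does not depend on $y$. Because $\int_{|t|\le T}W_1^2\le CT^{1/2}$, the Poincar\'e inequality gives $|\psi^0-A(t)|\lesssim\mathsf e$ w.h.p.\ at each point. By \eqref{eq:good}, both $\psi^0$ and $A$ have local oscillation $\widetilde O(\delta)$, so the bound is uniform. Finally, \eqref{eq:data} with $y_1=y$ gives
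\[
|\psi^\varphi(x)-\psi^0(x)|\lesssim K^{-1/200}\delta\int_{-1\le t'\le0}W_1(x-x')|y-y'|^{1/2}dx'\lesssim K^{-1/200}\delta R^{1/2}.\qedhere
\]
\end{proof}

\section{Extension to the whole domain}\label{sec:global}

\subsection{Joining slabs}

A slab is slightly thinner than the scale $K^2$. The error of Proposition \ref{prop:compare} is small enough that it can simply be added up over slabs.

Let $U$ vanish for $t\le0$ and solve
\[
\int_{t'\le2N}w(x-x')\big(U(x)-U(x')\big)_+^p\,\mu(dx')=1\qquad(0<t\le2N)
\]
for the periodic configuration. W.h.p., \eqref{eq:R1} holds throughout $\{-1\le t\le2N\}$, and $U$ is well defined.

\begin{proposition}\label{prop:glue}
There are $c>0$ and a deterministic function $A_K$ such that, w.h.p.,
\[
|U(x)-A_K(t)-H(x)|\le K^{-c}\delta N^{1/4}\qquad(\log^2K\le t\le N/4).
\]
Also w.h.p., $U=t+o(N)$ and $U$ has bounded oscillation on unit discs, for $-1\le t\le N/4$.
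\end{proposition}

\begin{proof}
By \eqref{eq:disc}, the function $\bar u$ of Proposition \ref{prop:oned} solves the equation for $U$ with error $\widetilde O(\delta)$. Comparison gives $U=(1+\widetilde O(\delta))\bar u$. In particular $U=t+o(N)$.

Put $T=\min(R^2,N)$ and $t_j=\log^2K+jT/8$, and let $\Sigma_j=\{t_j\le t\le t_j+1\}$. On $\Sigma_0$, the function $U-t$ is within $\widetilde O(\delta)$ of a deterministic constant, and $H=\widetilde O(\delta)$ by Proposition \ref{prop:polymer}. If $T=N$ we use only $j=0$. Otherwise we use all $j$ with $t_j\le N/4$, of which there are $\widetilde O(K^{1/500})$.

Let $\varphi_0=0$. For $j\ge1$, let $\varphi_j$ interpolate $H(t_j,\cdot)$ linearly on a periodic grid of mesh comparable to $K^{1/2}$. By Proposition \ref{prop:polymer}, w.h.p.\ $\varphi_j$ is admissible and $|H-\varphi_j|\lesssim\mathsf e$ on $\Sigma_j$. Moreover $\varphi_j$ is independent of the points with $t>t_j$. We may therefore apply Propositions \ref{prop:regular} and \ref{prop:compare} conditionally in the slab $\{t_j<t\le t_j+T\}$. They give good solutions $\chi_j,\chi_j^*$ with datum $\varphi_j$, and these are within $\widetilde O(\mathsf e)$ of $H$ on $\Sigma_j$.

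For $t>t_j+1$, the functions $H$ and $\chi_j^*$ solve the same equation. Hence $|H-\chi_j^*|\lesssim\mathsf e$ throughout the slab.

Suppose that $|U-t-A_j-H|\le E_j$ on $\Sigma_j$, with $A_j$ deterministic. For $t>t_j+1$, the equations for $U$ and $t+\chi_j$ differ only in that the latter ignores points beyond $t_j+T$. So $U$ is a subsolution of the slab equation. Conversely, $|\chi_j|=o(T)$ by \eqref{eq:good}. Therefore $\min(t+\chi_j,\,t_j+T/2)$, continued as a constant beyond the slab, is a subsolution of the equation for $U$ on $\{t>t_j+1\}$. The two comparisons give
\[
|U-t-A_j-\chi_j|\le E_j+\widetilde O(\mathsf e)\qquad(t_j\le t\le t_j+T/4).
\]
By Proposition \ref{prop:compare}, in the same range,
\[
|U-t-A_j-A(t-t_j)-H|\le E_j+\widetilde O(\mathsf e).
\]
The induction continues with $A_{j+1}=A_j+A(T/8)$ and $E_{j+1}=E_j+\widetilde O(\mathsf e)$, with the same implied constant at each step. The total error is $\widetilde O\big((N^{-1/4}+K^{-3/1000})\delta N^{1/4}\big)$, which proves the main estimate.

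This error tends to zero. The oscillation bound thus follows from the comparison with $\bar u$ for $t\le t_0+2$, and from the comparison with $t+\chi_j$ on the overlapping ranges above.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
Let $u=u_n/h$, in rescaled coordinates. The rescaled polygon lies in $\{t\le N/8\}$. The function $U$ is nonnegative and solves the equation for $u$, so $u\le U$. We show that the other sides have a negligible effect on $\Omega_S$.

Let $D'$ be the rescaled distance to the union of the lines through the other sides. On $\Omega_S$ we have $D'\ge t+c_1N$ for some $c_1>0$. Mollify $D'$ at scale $\sqrt N$, multiply by $1-\e$ for a small fixed $\e$, and subtract $2\sqrt N$. The resulting function $V_0$ is negative in the boundary layers of the other sides, and $V_0\ge U+c_1N/2$ on $\Omega_S$. It also satisfies $|\nabla V_0|\le1-\e$ and $|\nabla^2V_0|\le C/\sqrt N$.

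Write $\mathcal Nf(x)$ for the norm of $(f(x)-f(\cdot))_+$ in $L^p(w(x-\cdot)\mu)$. Then $\mathcal NU=1$, and $\mathcal NV_0\le1-\e/2$ by \eqref{eq:disc}. Set
\[
V=-\sqrt N\log\big(e^{-U/\sqrt N}+e^{-V_0/\sqrt N}\big)\le\min(U,V_0),\qquad\theta=e^{(V-V_0)/\sqrt N}\in(0,1).
\]
Since $U$ and $V_0$ have bounded local oscillation, Taylor's formula gives, for $|x-x'|\le1$ and $\theta=\theta(x)$,
\[
V(x)-V(x')=(1-\theta)\big(U(x)-U(x')\big)+\theta\big(V_0(x)-V_0(x')\big)+O(\theta/\sqrt N).
\]
By Minkowski's inequality, $\mathcal NV\le1-\theta\e/2+C\theta/\sqrt N\le1$. As $V\le0$ on the whole boundary layer, $V\le u\le U$. On $\Omega_S$ we have $U-V=O(e^{-c\sqrt N})$.

Now take $a_n(D(x))=hA_K(t)$, where $t=D(x)/h-1$, and combine Propositions \ref{prop:glue} and \ref{prop:polymer}. We have $\cZ_K(t+1,y)=\cZ(\tau_n(x),\upsilon_n(x))$ and $\delta N^{1/4}\asymp\tau_n(x)^{1/4}$, so this gives the stated bound. Finally, $U=t+o(N)$ and $|H|\le\Lambda$ imply $a_n(D(x))\to D(x)$.
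\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Consider first a Poisson sample. The law of $\cZ(\tau,\upsilon)$ does not depend on $\upsilon$, so Theorem \ref{thm:coupling} reduces each case to a statement about $\log\cZ(\tau_n,0)$. As $\tau\to0$, the chaos expansion shows that $\cZ(\tau,0)-1$ is a centered Gaussian of variance $\sqrt{\tau/\pi}$ plus a remainder of size $O(\tau^{1/2})$ in $L^2$. This gives the first case. The second follows from continuity of $\cZ$, and the third from \eqref{eq:TW}.

For a sample of size $n$, condition on $\cP$ having exactly $n$ points in the polygon. This event has probability at least $cn^{-1/2}$, so everything that holds w.h.p.\ still does. We showed above that $Y_n=\log Z(x)+O(n^{-c}\tau_n^{1/4})$ w.h.p. By Proposition \ref{prop:polymer}, we may replace $\log Z(x)$ here by a function of the points in a strip covering a fraction $s_n=O(N^{-1/3})$ of the polygon. Conditioning changes the law of those points by at most $d_{TV}(\mathrm{Bin}(n,s_n),\mathrm{Poisson}(ns_n))\le s_n$ in total variation. The limits are therefore unchanged.
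\end{proof}

\appendix
\section{Proofs of auxiliary results}

\begin{proof}[Proof of Proposition \ref{prop:green}]
The density $q$ is Lipschitz, compactly supported, and even in $z_2$. Put $\varrho=|\omega_1|^{1/2}+|\omega_2|$. Near the origin,
\[
1-\hat q(\omega)=\frac1m\Big(i\omega_1+\frac{\omega_2^2}{2\lambda}\Big)+O(\varrho^4).
\]
Away from the origin $|\hat q|$ stays below one. So $|1-\hat q|\ge c\min(1,\varrho^2)$, and $\hat G=\hat q/(1-\hat q)$ is locally integrable. The difference $\hat G-m\hat P$ is bounded for $\varrho\le1$, and both terms are square integrable for $\varrho>1$. Thus $G-mP\in L^2$.

For $\varrho\le1$ we have $|\partial^\alpha(1-\hat q)|\le C_\alpha\varrho^{2-|\alpha|}$, and hence $|\partial^\alpha(1-\hat q)^{-1}|\le C_\alpha\varrho^{-2-|\alpha|}$. At infinity, $\hat q$ and each of its derivatives are $O(|\omega|^{-1})$.

For a large fixed $k_0$, decompose $\hat q^{k_0}/(1-\hat q)$ smoothly into pieces with $\varrho\asymp1/r$, for dyadic $r\ge1$, and one high frequency piece. The derivative $\partial^\alpha$ of the inverse transform of the $r$th piece is at most $C_{\alpha,j}\,r^{-1-|\alpha|}(1+\|x\|/r)^{-j}$ for every $j$. The high frequency piece obeys the same bound with $r=1$, up to any prescribed order of derivatives, if $k_0$ is large enough. Summing gives $C\|x\|^{-1-|\alpha|}$.

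The omitted terms $q^{*k}$, $k<k_0$, are Lipschitz and compactly supported. The extra decay factor follows from Taylor's formula in $t$ at $(0,y)$, since $G$ vanishes for $t\le0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:polymer}]
Iterating \eqref{eq:Z} writes $Z(x)$ as a sum of nonnegative integrals over chains from $x$ to $\{t\le0\}$, along which $t$ strictly decreases. By the Mecke formula, the expected weight of a set of chains is its probability under the walk with step law $q$. That walk moves a transverse distance $N^{2/3}$ before reaching $\{t\le0\}$ with probability at most $Ce^{-cN^{1/3}}$. This proves the third part. It also allows us to replace the periodic process by the process on the whole plane in estimates at a fixed point.

The mild form of \eqref{eq:Z} is
\[
Z(x)=1+\gamma^*\int_{t'>0}G(x-x')Z(x')\,\nu(dx').
\]
Proposition \ref{prop:green} gives
\[
\int G(t,y)^2dy\le C(1+t)^{-1/2},\qquad G\in L^k\ (k\ge4),\qquad\|G(\cdot+z)-G\|_{L^2}\le C\|z\|^{1/2}.
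\]
Apply \eqref{eq:BDG} with $k\ge4$, first to the Picard iterates. Its second term is at most $C_k\delta\sup_{t'\le t}\|Z(x')\|_k$ and can be absorbed. Gronwall's inequality with kernel $C_k\delta^2t^{-1/2}$ then gives
\begin{equation}\label{eq:mom}
\|Z(x)\|_k\le C_ke^{C_kt/K^2}=K^{o(1)},\qquad\|Z(x)-Z(x')\|_k\le K^{o(1)}\delta\|x-x'\|^{1/2}.
\end{equation}
Since $\gamma^*m=\lambda/p$, the field $\cZ_K$ solves the same mild equation with $mP$ and $\delta W$ in place of $G$ and $\nu$. It also satisfies \eqref{eq:mom}.

Tile $\{t>0\}$ by unit squares $Q$, and let $x_Q$ be a corner of $Q$ with the smaller value of $t$. Couple $\cP$ and $W$ independently in different squares, using the quantile coupling of $\nu(Q)$ and $\delta W(Q)$. Then $\|\nu(Q)-\delta W(Q)\|_k\le C_k\delta^2$ \cite{KMT}. Freezing $G$ on each square changes it by $O(1)$ in $L^2$, and $G-mP\in L^2$. Using \eqref{eq:mom} to freeze the solution as well, we obtain
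\[
Z(x)=1+\gamma^*\sum_QG(x-x_Q)Z(x_Q)\nu(Q)+O_{L^k}(K^{o(1)}\delta),
\]
where the sum is over squares contained in $\{t'\le t\}$. The same formula holds for $\cZ_K$, with $\delta W(Q)$ in place of $\nu(Q)$. Subtract the two and apply Burkholder's inequality. The coupling error contributes $K^{o(1)}\delta^2N^{1/4}\le K^{o(1)}\delta$. The same Gronwall argument now gives
\[
\|Z(x)-\cZ_K(x)\|_k\le K^{o(1)}\delta .
\]

As a random variable, $\cZ(\tau,0)$ has the law of the point-to-line partition function, which is a martingale in $\tau$. By Jensen's inequality and the Markov property, $\E\,\cZ(\tau,0)^{-k}$ is nondecreasing and submultiplicative in $\tau$. It is finite at $\tau=1$, so it is $K^{o(1)}$ for $\tau=o(\log K)$. Hence $Z$ and $\cZ_K$ exceed $\Lambda^{-1/8}$ w.h.p.\ at each point. Together with \eqref{eq:mom}, this proves the second part.

It also proves the first part at fixed points and pairs, by translation invariance. Finally, $|\nabla Z(x)|\le C\int_{B(x,1)}Z\,(dx'+d\mu)$, which by \eqref{eq:BDG} and \eqref{eq:mom} is w.h.p.\ at most $K$ everywhere. A polynomial net makes the first part uniform.
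\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:schauder}]
Let $\|\sigma\|_-=1$. The kernel of $G_>^\ell$ is the sum of $G_r=(\vartheta_{2r}-\vartheta_r)G$ over $r=2^j\ell$, $j\ge0$. Each $G_r$ is supported in $\{\|z\|\le8r\}$. For $z_1\le T+1$ it satisfies $|\partial^\alpha G_r|\le Cr^{-1-|\alpha|}\min(1,R/r)^{10}$.

If $r\le\langle x\rangle/100$, integration by parts on each transverse line gives
\[
|\partial^\alpha G_r*\sigma(x)|\le Cr^{3/2-|\alpha|}\,W_{5/2}(x).
\]
If $r>\langle x\rangle/100$, cut each transverse line into segments $I$ of length comparable to the local value of $\langle\cdot\rangle$, which is at most $Cr$. The integral of $\sigma$ over any subsegment of $I$ is at most $C\int_IW_3$. Integrating by parts on each segment,
\[
|\partial^\alpha G_r*\sigma(x)|\le Cr^{-1-|\alpha|}\min(1,R/r)^{10}\int_{\|x-x''\|\le Cr}W_3(x'')\,dx''\le\frac{C\log K}{r^{1+|\alpha|}(1+|y|/R)^3},
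\]
where the integral is over the slab. Summing over $r$ gives the bounds on $F=G_>^\ell\sigma$ and its derivatives. For the oscillation of $\partial_yF$ on $I$, use the bound on $\partial_y$ when $r\le|I|$ and the bound on $\partial_y^2$ when $r>|I|$. This proves the first assertion.

For the second, let $\|F\|_+=1$. Let $S_j$ be the approximation to $\int_Ib\,\partial_yF$ obtained by freezing $\partial_yF$ at the left endpoints of $2^j$ equal pieces of length $r_j=2^{-j}|I|$. Then $|S_0|\le C(A_0+A_1|I|^{1/2})W_2$, and
\[
|S_{j+1}-S_j|\le C2^j\big(A_0+A_1r_j^{1/2}\big)\min\big(r_j^{1/2},r_j\ell^{-1/2}\big)W_{5/2}\le C|I|\big(A_0\ell^{-1/2}+A_1\big)W_{5/2}.
\]
After at most $C\log K$ steps we have $r_j\le1$. Integration by parts on each piece bounds the remaining error by the same quantity. The assertion follows from $W_2=\langle x\rangle^{1/2}W_{5/2}$ and $|I|\le\langle x\rangle\le R$.
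\end{proof}

\end{document}
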